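# The Number of Observations Needed for Unbiased Estimation of the Solution to Zakai's Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many values of the observation path an estimator of the solution to Zakai's equation has to read. The horizon is fixed, the coefficients are bounded and Lipschitz, and the signal is uniformly elliptic. The sensor is non-constant, and the test function is bounded, non-negative and not almost everywhere zero. Moments are taken under the reference measure. In every such model, the least bias of a randomized estimator that reads $n$ values, at adaptively chosen times, is $n^{-(1+o(1))n}$. Every unbiased estimator of finite variance reads $n$ or more values with probability at least $n^{-(2+o(1))n}$, and this rate is attained. We also consider data recorded at the terminal time and at the points of a stationary renewal process with gamma gaps. If the shape parameter exceeds 2, no sampling rate admits an unbiased estimator of finite variance. If it is below 2 and the sensor has three bounded continuous derivatives, every rate does.

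## 1 Introduction

Under a probability $\mathbb P$, let the observation $Y\in\mathbb R^{d_y}$ and the signal $X\in\mathbb R^{d_x}$ solve
$$dY_s=h(X_s)ds+dB_s,\qquad dX_s=b(X_s)ds+\sigma(X_s)dW_s,$$
with $Y_0=0$, $X_0=x_*$ and independent Brownian motions $B,W$. Fix $t>0$ and define the reference measure $\overline{\mathbb P}$ by
$$\frac{d\mathbb P}{d\overline{\mathbb P}}=Z_t=\exp\Big\{\int_0^t h(X_s)^*dY_s-\frac12\int_0^t|h(X_s)|^2ds\Big\}.$$
Under $\overline{\mathbb P}$ the signal keeps its law and $Y$ is an independent Brownian motion. For a bounded measurable $\varphi$, the solution to Zakai's equation [2] is
$$\gamma=\gamma_t(\varphi)=\overline{\mathbb E}[\varphi(X_t)Z_t\mid\mathcal Y_t],\qquad \mathcal Y_t=\sigma(Y_s:s\le t).$$
The choice $\varphi=1$ gives the likelihood of the data.

Ruzayqat and Jasra [18] estimate $\gamma$ without bias and with finite variance. They randomize, as in [13, 17], the level of the multilevel particle filter of [11]. Their bound on the bias of a level that uses $n$ observations is $O(n^{-1/2})$. The number of observations read by their unbiased estimators has a polynomial tail and infinite mean. They point out that the method requires data of arbitrarily high frequency and must be truncated in practice. We ask how much of this demand for data belongs to the problem itself.

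The closest constructive work that we know is by Fearnhead, Papaspiliopoulos, Roberts and Stuart [8]. For constant volatility and gradient drift, they use random weights to filter at a cost independent of the frequency of the data. On a fixed grid, Picard [16] obtains order $n^{-1}$ for smooth coefficients. Lower bounds for approximation from a fixed grid of Brownian values go back to Clark and Cameron [7], but they do not bound the bias of a randomized method. Recent complexity results for exact simulation of diffusions [5] concern access to the coefficients. The tail of the cost matters because it governs parallel completion time [20]. We know of no earlier sharp bound on the number of observations needed for unbiased filtering.

Our results hold under the assumption (D1) of [18], recalled below. The lower bounds also require $h$ to be non-constant, and $\varphi$ to be non-negative and not almost everywhere zero.

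1. The least bias attainable with $n$ reads is $n^{-(1+o(1))n}$.
2. For unbiased estimators with finite $q$-th moment, $1<q<\infty$, the lightest possible tail of the number of reads is $n^{-(q/(q-1)+o(1))n}$.
3. For data at gamma renewal times, shape 2 is the threshold for unbiased estimation with finite variance. The existence part needs three bounded continuous derivatives of $h$. At shape 2 the answer can depend on the sampling rate.

The lower bounds apply to each model separately and allow adaptive reads and unlimited computation. In particular, no amount of smoothness improves the exponents. The third result is a filtering counterpart of alias-free sampling in spectral estimation [19].

The upper bounds combine the pathwise form of the filter [6, 4] with a Duhamel expansion in the spirit of the parametrix method [3, 1]. The lower bounds start from the classical principle that $n$ queries can only produce, in expectation, a function of degree $n$ [9, 15]. The main task is to show that the part of $\gamma$ of degree $n$ is large in every model. Non-negative test polynomials avoid cancellation, but they spend two degrees on each read and lose a factor of two in the exponent. We recover that factor from the fact that the increments of $h(X)$ have a bounded sum.

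Section 2 gives the setting and Section 3 the estimators. Section 4 contains the results and a discussion of costs. The technical proofs are in the appendix.

## 2 Review of Relevant Methodology

### 2.1 Notations

We write $\|f\|$ for the supremum norm, $\|f\|_{\rm Lip}$ for the Lipschitz constant, and $\ell=\|h\|_{\rm Lip}$. The norm of $L^q(\overline{\mathbb P})$ is $\|\cdot\|_q$, and $q'=q/(q-1)$. Positive constants $c,C$ may change from line to line. They may depend on the model, $t$, $\varphi$ and $q$, but not on $n$ or on the times of the reads.

### 2.2 Discretized Model

Assumption (D1) is in force throughout. The other two are used only where stated.

- **(D1)** The functions $b,\sigma,h$ are bounded and Lipschitz, and $a=\sigma\sigma^*$ is uniformly elliptic.
- **(D2)** The function $h$ has bounded continuous derivatives up to order three.
- **(D3)** The function $h$ is not constant, and $\varphi\ge0$ is not Lebesgue-almost everywhere zero.

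Let $L=b\cdot\nabla+\frac12{\rm tr}(a\nabla^2)$, and let $P_r$ be the semigroup of $X$. We use the following standard facts ([12, Ch. IV, §§11–13] and [14, Theorem 1.2]). Under (D1), $P_r$ has a continuous density $p_r(x,y)$, which is $C^{1,2}$ in $(r,x)$ and solves $\partial_rp=L_xp$. For $0<r\le t$,
$$p_r+\sqrt r\,|\nabla_xp_r|+r|\nabla_x^2p_r|+r|\partial_rp_r|\le Cg_r(x-y),\tag{1}$$
$$p_r(x,y)\ge c\,r^{-d_x/2}e^{-C|x-y|^2/r},\tag{2}$$
where $g_r$ is the density of $\mathcal N(0,CrI)$.

The first order scheme of [16, 18] gives an interval $[r,u]$ the weight
$$G_{r,u}(x)=\exp\{h(x)^*(Y_u-Y_r)-\tfrac12|h(x)|^2(u-r)\}.$$

### 2.3 Estimators with Finitely Many Reads

An *estimator* $\hat\gamma$ receives $Y_t$ and a random seed $U$, which is independent of $(X,Y)$ under both measures. At each step it either stops, or selects a time in $(0,t)$ and *reads* the value of $Y$ there. Each decision, and the final output, is a measurable function of $U$, $Y_t$ and the values read so far. These functions may depend on the model in any way. The number $K$ of reads is almost surely finite.

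The estimator is *unbiased* if $\overline{\mathbb E}[\hat\gamma\mid\mathcal Y_t]=\gamma$ almost surely, as in [18]. The least bias with $n$ reads is
$$\mathsf e_n=\inf\big\{\|\overline{\mathbb E}[\hat\gamma\mid\mathcal Y_t]-\gamma\|_2:\ \|\hat\gamma\|_2<\infty,\ K\le n\big\}.$$

## 3 Method for Unbiased Estimation

We expand $\gamma$ so that the $n$-th term involves only $n$ reads. Let $\Sigma_n=\{0<s_1<\dots<s_n<t\}$, with $\Sigma_0$ a point of unit mass. For $s\in\Sigma_n$ put $s_0=0$, $s_{n+1}=t$ and, for $0\le i\le n$,
$$r_i=s_{i+1}-s_i,\qquad D_i=Y_{s_{i+1}}-Y_{s_i},\qquad G_i=G_{s_i,s_{i+1}}.$$
Functions act as multiplication operators.

Under (D2), the local error of the weight $G_{r,u}$ is described by
$$T_{r,u}f=[L,G_{r,u}]P_{u-r}f=(LG_{r,u})P_{u-r}f+(\nabla G_{r,u})^*a\nabla P_{u-r}f.\tag{3}$$
With $T_i=T_{s_i,s_{i+1}}$, set
$$w_n(s)=G_0(x_*)\,\big(P_{r_0}T_1\cdots T_n\varphi\big)(x_*).\tag{4}$$

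To cover Lipschitz $h$, let $\dot P_u=\partial_uP_u$ and $J_{u,v}(G)=\dot P_uGP_v-P_uG\dot P_v$. This equals $P_u[L,G]P_v$ when $G\in C_b^2$. The general definition, which agrees with (4) under (D2), is
$$w_n(s)=G_0(x_*)\big(P_{r_0/2}J_1\cdots J_nP_{r_n/2}\varphi\big)(x_*),\qquad J_i=J_{r_{i-1}/2,\,r_i/2}(G_i).\tag{5}$$
Note that $w_n(s)$ depends on the data only through $Y_{s_1},\dots,Y_{s_n},Y_t$.

Define
$$\rho_n(s)=\prod_{i=1}^n\Big(1+\sqrt{r_i/r_{i-1}}\Big),\qquad v_n=\int_{\Sigma_n}\rho_n(s)ds.$$
The product expands into $2^n$ monomials $\prod_{i=0}^nr_i^{a_i-1}$, with $a_i\in\{\frac12,1,\frac32\}$ and $\sum_ia_i=n+1$. Each integrates to $t^n\prod_i\Gamma(a_i)/n!$. Hence
$$v_n\le 2(4t)^n/n!.\tag{6}$$

**Proposition 3.1.** *Assume (D1). For every $q\in[1,\infty)$ there is $C$ such that $\|w_n(s)\|_q\le C^{n+1}\rho_n(s)$ for all $n$ and $s\in\Sigma_n$. Moreover, almost surely,*
$$\gamma=\sum_{n\ge0}\int_{\Sigma_n}w_n(s)\,ds.$$

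The proof is in the appendix. The expansion gives two single term estimators.

**Algorithm 1 (chosen times).** Fix $q\in(1,\infty)$ and $\theta>0$.

1. Draw $K=n$ with probability $\pi_n\propto(\theta^n/n!)^{q'}$.
2. Draw $s\in\Sigma_K$ from the density $\rho_K/v_K$, and read $Y$ at these times.
3. Return $\hat\gamma=v_Kw_K(s)/(\pi_K\rho_K(s))$.

In the second setting the times are imposed. They are the points in $(0,t)$ of a stationary renewal process, independent of $(X,Y)$. Its gaps have the gamma distribution function $\mathsf F$, with shape $\kappa>0$ and rate $\lambda>0$. For $n\ge1$, the density of seeing exactly the points $s\in\Sigma_n$ is
$$\nu_n(s)=\frac\lambda\kappa(1-\mathsf F(r_0))(1-\mathsf F(r_n))\prod_{i=1}^{n-1}\mathsf F'(r_i)\ \ge\ c\prod_{i=1}^{n-1}\frac{\lambda^\kappa r_i^{\kappa-1}}{\Gamma(\kappa)},\tag{7}$$
where $c$ depends on $\kappa,\lambda,t$. Let $\nu_0>0$ be the probability of seeing no point.

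**Algorithm 2 (renewal times).** Given the recorded times $s\in\Sigma_K$, return $\hat\gamma=w_K(s)/\nu_K(s)$.

Both estimators are unbiased, by Proposition 3.1, (6) and Fubini's theorem.

## 4 Theoretical Results

### 4.1 Upper and Lower Bounds

Results numbered with an A are in the appendix.

**Proposition 4.1.** *Assume (D1). There is $C$ such that $\mathsf e_n\le(C/n)^n$ for all $n\ge1$. For $q\in(1,\infty)$ and $\theta$ large enough, Algorithm 1 has $\|\hat\gamma\|_q<\infty$ and*
$$\overline{\mathbb P}(K\ge n)\le(C/n)^{q'n}.$$

*Proof.* By Proposition 3.1, (6) and the identity $q'(q-1)=q$,
$$\|\hat\gamma\|_q^q\le\sum_n\pi_n^{1-q}(C^{n+1}v_n)^q\le C_\theta\sum_n(4Ct/\theta)^{qn}.$$
This is finite for $\theta>4Ct$. Also
$$\overline{\mathbb P}(K\ge n)\le\Big(\sum_{m\ge n}\theta^m/m!\Big)^{q'}\le(e^\theta\theta^n/n!)^{q'}.$$
Now take $q=2$, and return 0 without reading whenever step 1 gives $K>n$. The bias is at most $\sum_{m>n}C^{m+1}v_m\le(C/n)^n$. ∎

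The truncated estimators have second moments bounded uniformly in $n$. Our main result is that neither exponent can be improved in any model satisfying (D3).

**Proposition 4.2.** *Assume (D1) and (D3). Then*
$$\lim_{n\to\infty}\frac{\log\mathsf e_n}{n\log n}=-1.$$
*For $q\in(1,\infty)$, every unbiased estimator with $\|\hat\gamma\|_q<\infty$ satisfies*
$$\liminf_{n\to\infty}\frac{\log\overline{\mathbb P}(K\ge n)}{n\log n}\ge-q'.$$

*Proof.* Fix $\epsilon\in(0,1)$ and a finite $p>\max(2,q')$. Constants in this proof may depend on both. For large $j$, take the functions $\chi_k$, the variables $\zeta_k$ and the multi-index $\alpha$ of Lemma A.3.

Put $\xi_k=\int\chi_k\,dY^{(1)}$. Since $\chi_k$ integrates to zero, $\xi_k$ is a function of the bridge of $Y$ on the $k$-th block. Under $\overline{\mathbb P}$ the $\xi_k$ are independent $\mathcal N(0,\varsigma)$, where $\varsigma=\int\chi_k^2\le Cj$. Under $\mathbb P$, given $X$, they are independent $\mathcal N(\zeta_k,\varsigma)$.

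Let ${\rm He}_i$ be the monic Hermite polynomials for variance $\varsigma$, so that ${\rm He}_i$ has mean $z^i$ under $\mathcal N(z,\varsigma)$. Define
$$\Xi=\prod_{k:\alpha_k>0}{\rm He}_{\alpha_k}(\xi_k).$$
This product has $m\ge(2-\epsilon)j$ centred factors, and
$$|\mathbb E[\varphi(X_t)\Xi]|=|\mathbb E[\varphi(X_t)\zeta^\alpha]|\ge(c/j)^j.$$
We have $\|\Xi\|_2^2=\alpha!\,\varsigma^{2j}$ and $\alpha!\le(2j)^{2j-m}\le(2j)^{\epsilon j}$. As $\Xi$ is a Gaussian polynomial of degree $2j$, hypercontractivity [10, Theorem 5.10] gives $\|\Xi\|_p\le(p-1)^j\|\Xi\|_2$. Therefore
$$\frac{|\mathbb E[\varphi(X_t)\Xi]|}{\|\Xi\|_p}\ge c^j\,j^{-(2+\epsilon/2)j}.$$

Given $n$, choose $j=\lceil(n+1)/(2-\epsilon)\rceil$, so that $m\ge n+1$. Lemma A.2 shows that both $\log\mathsf e_n$ and $(1/q'-1/p)\log\overline{\mathbb P}(K\ge n)$ are at least
$$-\frac{2+\epsilon/2}{2-\epsilon}\,n\log n-O(n).$$
Let $n\to\infty$, and then $\epsilon\to0$ and $p\to\infty$. The upper bound on $\mathsf e_n$ is Proposition 4.1. ∎

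**Remark 4.1.** Some condition on $\varphi$ is needed. If $X=W$, $h$ is even and $\varphi$ is odd, then $\gamma=0$.

**Remark 4.2.** The estimators in the second part of Proposition 4.2 have unbounded $K$, so they cannot keep a minimum spacing between reads. In this sense the need for arbitrarily high frequency noted in [18] is unavoidable. Proposition 4.1 shows how rarely many reads are required.

### 4.2 A Phase Tracking Example

The following model shows that Proposition 4.1 is sharp up to the value of $C$:
$$X=W\in\mathbb R,\qquad x_*=0,\qquad h(x)=A(\cos x,\sin x),\qquad A>0,\qquad\varphi=1.\tag{8}$$

**Proposition 4.3.** *In model (8), $\liminf_n n\,\mathsf e_n^{1/n}\ge At/16$. For $q\in(1,\infty)$, every unbiased estimator with $\|\hat\gamma\|_q<\infty$ satisfies*
$$\liminf_{n\to\infty}n\,\overline{\mathbb P}(K\ge n)^{1/(q'n)}\ge At/16.$$

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$, so that $h(x)=Ae^{\mathrm ix}$. Let $\tau=t/n$ and $t_k=k\tau$. Let $\chi_k$ equal $-\tau^{-1/2}$ on the first half of $(t_{k-1},t_k)$, $\tau^{-1/2}$ on the second half, and 0 elsewhere. Put $\xi_k=\int\chi_k\,dY$.

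The function $\psi(\xi)=\xi e^{(1-|\xi|^2)/2}$ has modulus at most 1. For a standard Gaussian $\xi$ in $\mathbb R^2$, the mean of $\psi(\xi+z)$ is $\frac{\sqrt e}4ze^{-|z|^2/4}$. Given signs $\epsilon_k$, let $\psi_k$ be $\psi(\xi_k)$ if $\epsilon_k=1$, and its conjugate otherwise. Set $\Xi=\prod_k\psi_k$. Then
$$\mathbb E[\psi_k\mid X]=\tfrac{\sqrt e}4\,e^{\mathrm i\epsilon_kW_{t_{k-1}}}z_ke^{-|z_k|^2/4},\qquad z_k=A\int\chi_k(s)e^{\mathrm i\epsilon_k(W_s-W_{t_{k-1}})}ds.$$
With $\omega_k=\sum_{l>k}\epsilon_l$, independence of increments gives
$$\mathbb E[\Xi]=\prod_{k=1}^n\tfrac{\sqrt e}4\,\mathbb E\big[e^{\mathrm i\omega_k(W_{t_k}-W_{t_{k-1}})}z_ke^{-|z_k|^2/4}\big].$$

Since $\int\chi_k=0$, we have $\mathbb E|z_k|^3=O(\tau^3)$. Dropping $e^{-|z_k|^2/4}$ therefore changes the $k$-th expectation by $O(\tau^3)$. What remains is
$$Ae^{-\omega_k^2\tau/2}\int_0^\tau\chi_1(s)e^{-\mu_ks}ds=-Ae^{-\omega_k^2\tau/2}\,\frac{(1-e^{-\mu_k\tau/2})^2}{\mu_k\sqrt\tau},\qquad\mu_k=\epsilon_k\omega_k+\tfrac12.$$

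Let $m=\lfloor\tau^{-1/2}\rfloor$. Working backwards from $\omega_n=0$, take $\epsilon_k=1$ if $\omega_k<m$ and $\epsilon_k=-1$ if $\omega_k=m$. Then $\frac12\le|\mu_k|\le m$. Uniformly in $k$, the $k$-th factor has modulus
$$(1+o(1))\tfrac{\sqrt e}{16}A|\mu_k|\tau^{3/2}e^{-\omega_k^2\tau/2}.$$
For all but at most $m$ indices, $\omega_k\in\{m-1,m\}$ and $|\mu_k|=m-\frac12$, so this modulus is $(1+o(1))A\tau/16$. The other factors are at least $c\tau^{3/2}$, and $m\log n=o(n)$. Hence $n|\mathbb E[\Xi]|^{1/n}\to At/16$. Apply Lemma A.2 with $p=\infty$. ∎

### 4.3 Data Observed at Renewal Times

Call $(\kappa,\lambda)$ *admissible* if some unbiased estimator with $\|\hat\gamma\|_2<\infty$ reads $Y$ only at the renewal times of Section 3. As always, $Y_t$ is given.

**Proposition 4.4.** *Assume (D1).*

1. *Under (D2), every pair with $\kappa<2$ is admissible.*
2. *Under (D3), no pair with $\kappa>2$ is admissible.*
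3. *Under (D2), $(2,\lambda)$ is admissible if $\lambda>2C_0\ell$, where $C_0$ depends only on $b,\sigma,d_y$.*
4. *In model (8), $(2,\lambda)$ is not admissible if $\lambda<A/(8e)$.*

*Proof.* The second moment of Algorithm 2 is $\sum_n\int_{\Sigma_n}\|w_n(s)\|_2^2\,\nu_n(s)^{-1}ds$. If $\ell=0$, only the term $n=0$ is non-zero. Otherwise we use Lemma A.1 and (7).

For $\kappa<2$, the $n$-th term with $n\ge1$ is at most
$$C^n\int_{\Sigma_n}\prod_{i=1}^{n-1}r_i^{1-\kappa}ds=C^n\,\frac{\Gamma(2-\kappa)^{n-1}\,t^{(2-\kappa)(n-1)+1}}{\Gamma((2-\kappa)(n-1)+2)}.$$
This is summable, which proves part 1.

For $\kappa=2$, the $n$-th term is at most
$$Ce^{C\sqrt n}(C_0\ell/\lambda)^{2n}\int_{(0,t)^n}\frac{dr_1\cdots dr_n}{\prod_{i=1}^{n-1}\max(r_i,r_{i+1})}.$$
Insert the factor $\sqrt{t/r_1}\ge1$ and integrate successively, using
$$\int_0^\infty\frac{r^{-1/2}\,dr}{\max(r,u)}=4u^{-1/2}.$$
The integral is at most $2t\,4^{n-1}$, which proves part 3.

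Finally, $n$ points in $(0,t)$ require $n-1$ consecutive gaps of total length at most $t$. Thus
$$\overline{\mathbb P}(K\ge n)\le\frac{(\lambda t)^{\kappa(n-1)}}{\Gamma(\kappa(n-1)+1)}=n^{-(\kappa+o(1))n}.$$
For $\kappa>2$ this contradicts Proposition 4.2. For $\kappa=2$ it gives $\limsup_n n\,\overline{\mathbb P}(K\ge n)^{1/(2n)}\le e\lambda t/2$. This contradicts Proposition 4.3 when $\lambda<A/(8e)$. ∎

Thus, under (D2) and (D3), Poisson sampling at any positive rate is enough. Keeping every third point of a Poisson process is never enough, however high its rate. In model (8), keeping every second point succeeds above one absolute multiple of $A$ and fails below another, for every horizon.

### 4.4 Discussion of Costs

Under (D1) and (D3), the number of reads necessary and sufficient for bias $\epsilon$ is
$$(1+o(1))\,\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}.$$
The bound in [18] calls for order $\epsilon^{-2}$.

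Suppose next that $\mathsf M$ replicates run in parallel, with times drawn independently of the data. Their read counts are then i.i.d. For Algorithm 1 with $q=2$, the largest count is $(\frac12+o(1))\log\mathsf M/\log\log\mathsf M$ in probability. By Proposition 4.2, no unbiased finite-variance estimator of this kind improves the constant $\frac12$.

These statements count reads only. Under (D2) the weights can also be simulated, by the parametrix method of [3, 1]. Let $\hat p_u(x,y)$ be the $\mathcal N(x,ua(y))$ density at $y$, and let $\Theta_u=(L_x-\partial_u)\hat p_u$. Then
$$\hat p_u+\sqrt u\,|\nabla_x\hat p_u|+\sqrt u\,|\Theta_u|\le Cg_u.$$
The density $p_r$ is the sum over $m\ge0$ of the space-time convolutions of $\hat p$ with $m$ copies of $\Theta$, and differentiating the first factor gives $\nabla_xp_r$ [12].

Draw $m$ with probability $2^{-m-1}$, and split $r$ into parts $u_0,\dots,u_m$ by the Dirichlet$(\frac12,\dots,\frac12)$ law. Run a walk from $x$ with step densities $g_{u_0},\dots,g_{u_m}$, ending at $x'$. Dividing the two integrands by the sampling density gives variables $\mathsf A,\mathsf B$ with
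$$P_rf(x)=\mathbb E[\mathsf Af(x')],\qquad\nabla P_rf(x)=\mathbb E[\mathsf Bf(x')].$$
They satisfy $|\mathsf A|+\sqrt r|\mathsf B|\le C^{m+1}/\Gamma(\frac{m+1}2)$, which is bounded in $m$.

Chaining $n+1$ such draws in (3)–(4) estimates $w_n(s)$ without bias. By (9) below, this estimate has $L^q$ norm at most $C^{n+1}$. So Proposition 4.1 holds for the simulated weights, with $\rho_n$ replaced by 1. Given $K$, the expected cost is $O(K+1)$ elementary draws and evaluations of $b,\sigma,\varphi,h,\nabla h,\nabla^2h$. Averaging then gives mean square error $\epsilon^2$ at expected cost $O(\epsilon^{-2})$.

We make no claim about arithmetic cost when $h$ is merely Lipschitz, or about long horizons. The factorial rates concern the bias and the reads of one replicate, not its mean square error.

## A Proofs

Put $\Lambda_i=(|D_i|+r_i)e^{(\|h\|+1)|D_i|}$. Direct differentiation gives
$$\|G_i\|\le e^{\|h\||D_i|},\qquad\|G_i\|_{\rm Lip}\le\ell(|D_i|+r_i\|h\|)e^{\|h\||D_i|}\le C\Lambda_i,\qquad\|\Lambda_i\|_q\le C\sqrt{r_i}.\tag{9}$$
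Under (D2), also $\|\nabla^2G_i\|+\|\nabla^3G_i\|\le C\Lambda_i$. The $D_i$ are independent under $\overline{\mathbb P}$.

**Proof of Proposition 3.1.** *The bound.* We have $J_{u,v}(G)f(x)=\iint k(x,y,z)G(y)f(z)\,dy\,dz$, where
$$k(x,y,z)=\partial_up_u(x,y)\,p_v(y,z)-p_u(x,y)\,\partial_vp_v(y,z).$$
Differentiating the Chapman–Kolmogorov equation gives $\int k\,dy=0$. By (1),
$$|k|\le C\min(u,v)^{-1}g_u(x-y)g_v(y-z).$$
We may thus replace $G(y)$ by $G(y)-G(x)$ if $u\le v$, and by $G(y)-G(z)$ otherwise. It follows that
$$\|J_{u,v}(G)f\|\le C\|G\|_{\rm Lip}\min(u,v)^{-1/2}\|f\|.$$
Hence
$$|w_n(s)|\le C^{n+1}e^{\|h\||D_0|}\prod_{i=1}^n\Lambda_i\min(r_{i-1},r_i)^{-1/2}.\tag{10}$$
Independence and (9) give the claimed moment bound.

*The identity under (D2).* Replace $Y$ by a fixed piecewise linear path $y$, and mark the resulting objects with a superscript $y$. For bounded measurable $f$, apply Itô's formula to
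$$r\mapsto Z_r^y\,G^y_{r,u}(X_r)\,P_{u-r}f(X_r).$$
The time derivatives of $Z^y$ and $G^y$ cancel, so the drift is $Z_r^yT^y_{r,u}f(X_r)$. By (1) and (3), $\|T^y_{r,u}f\|\le C_y(u-r)^{-1/2}\|f\|$, where $C_y$ depends on $y$ only through a bound on $\|y\|$. As $r\uparrow u$, $P_{u-r}f(X_r)\to f(X_u)$ by martingale convergence. Taking expectations yields
$$\gamma^y_u(f)=G^y_{0,u}(x_*)P_uf(x_*)+\int_0^u\gamma_r^y(T^y_{r,u}f)\,dr.$$

Iterate this identity. Since
$$\int_{\Sigma_n}\prod_{i=1}^nr_i^{-1/2}ds=\frac{(\pi t)^{n/2}}{\Gamma(n/2+1)},$$
the remainder tends to zero, and $\gamma_t^y(\varphi)=\sum_n\int w_n^y$.

Now let $y$ run through the dyadic polygonal interpolations of $Y$. Then $\|y\|\le\sup_{s\le t}|Y_s|$, and the series converges to $\sum_n\int w_n$ by dominated convergence. Also $\int h(X)^*dy=\int\bar h^*dY$, where $\bar h$ is the cellwise average of $h(X)$. The functions $\bar h$ are bounded and converge to $h(X)$ in $L^2([0,t])$. Given $X$, the exponents are Gaussian with bounded variances, so $Z_t^y\to Z_t$ in $L^2(\overline{\mathbb P})$. This proves the identity under (D2).

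*Lipschitz $h$.* The mollifications of $h$ satisfy (D2), converge uniformly, and do not increase $\|h\|$ or $\ell$. The corresponding $Z_t$ converge in $L^2(\overline{\mathbb P})$ as above. The weights (5) converge pointwise, because $J_{u,v}(G)$ is continuous in $G$ for the supremum norm. They are dominated by the right side of (10), whose expectation is integrable in $s$ and summable in $n$ by (6). The identity passes to the limit. ∎

**Lemma A.1.** *Assume (D1), (D2) and $\ell>0$. Let $m_i=\min(1,\sqrt{r_i/r_{i+1}})$. There is $C_0$, depending only on $b,\sigma,d_y$, such that for $n\ge1$*
$$\|w_n(s)\|_2\le Ce^{C\sqrt n}(C_0\ell)^n\prod_{i=1}^{n-1}m_i.$$

*Proof.* Let $\|f\|_{(r)}=\|f\|+\sqrt r\|f\|_{\rm Lip}$ and $[f]_r=\min(\|f\|,\sqrt r\|f\|_{\rm Lip})$. The $x$-derivatives of $p_r(x,y)$ integrate to zero in $y$. Using (1) on $(0,1]$, and then on $(1,t]$ if $t>1$, we get
$$\sqrt r\|\nabla P_rf\|+r\|\nabla^2P_rf\|\le C_0[f]_r+C\sqrt r\|f\|.$$
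The supremum norms and Lipschitz constants of $LG_i$ and $a\nabla G_i$ are at most $C\Lambda_i$. After enlarging $C_0$, (3) gives
$$\|T_if\|_{(r_i)}\le C\Lambda_i\|f\|+C_0\|\nabla G_i\|\,r_i^{-1/2}[f]_{r_i}.$$

For $i<n$ we have $[f]_{r_i}\le m_i\|f\|_{(r_{i+1})}$. So the norm of $T_i$ from $\|\cdot\|_{(r_{i+1})}$ to $\|\cdot\|_{(r_i)}$ is at most $C\Lambda_i+C_0m_ir_i^{-1/2}\|\nabla G_i\|$, which is a function of $D_i$. By (9), the $L^2$ norm of $\|\nabla G_i\|$ is at most $\ell\sqrt{d_yr_i}+Cr_i$. Also $\sqrt{r_i}=m_i\sqrt{\max(r_i,r_{i+1})}$. Enlarging $C_0$ again, this function of $D_i$ has $L^2$ norm at most
$$m_i\big(C_0\ell+C\sqrt{r_i}+C\sqrt{r_{i+1}}\big)\le m_i\,C_0\ell\,e^{C(\sqrt{r_i}+\sqrt{r_{i+1}})}.$$
The quantities $G_0(x_*)$ and $\|T_n\varphi\|_{(r_n)}$ have bounded $L^2$ norms. Multiply the bounds in (4), using independence and $\sum_{i=1}^n\sqrt{r_i}\le\sqrt{nt}$. ∎

**Lemma A.2.** *Assume (D1). Let $I_1,\dots,I_m$ be disjoint open subintervals of $(0,t)$. Let $\beta_k$ equal $Y$ minus its linear interpolant on $I_k$, and zero elsewhere. Let $\psi_k$ be a real or complex function of $\beta_k$ with zero mean and all moments finite under $\overline{\mathbb P}$. Put $\Xi=\prod_k\psi_k$. Then*
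$$|\mathbb E[\varphi(X_t)\Xi]|\le\mathsf e_{m-1}\|\Xi\|_2.$$
*For $q\in(1,\infty)$ and $p\in(q',\infty]$, every unbiased estimator in $L^q(\overline{\mathbb P})$ satisfies*
$$|\mathbb E[\varphi(X_t)\Xi]|\le\|\hat\gamma\|_q\,\|\Xi\|_p\,\overline{\mathbb P}(K\ge m)^{1/q'-1/p}.$$

*Proof.* First, $\mathbb E[\varphi(X_t)\Xi]=\overline{\mathbb E}[\gamma\Xi]$. Take any estimator in $L^q(\overline{\mathbb P})$, and let $\mathcal V$ be the set of indices $k$ for which it makes a read in $I_k$.

Fix a proper subset $\mathcal S$ of $\{1,\dots,m\}$ and an index $k\notin\mathcal S$. With the same seed, the runs on $Y$ and on $Y-\beta_k$ coincide until a read is made in $I_k$. So $\hat\gamma\,\mathbb I_{\{\mathcal V=\mathcal S\}}$ is a function of $(U,Y-\beta_k)$. The same holds for every $\psi_l$ with $l\ne k$. Under $\overline{\mathbb P}$, $\beta_k$ is independent of $(U,Y-\beta_k)$. Therefore $\overline{\mathbb E}[\hat\gamma\,\Xi\,\mathbb I_{\{\mathcal V=\mathcal S\}}]=0$.

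Summing over $\mathcal S$ leaves only the runs that visit every interval. Thus
$$|\overline{\mathbb E}[\hat\gamma\Xi]|\le\overline{\mathbb E}\big[|\hat\gamma\Xi|\,\mathbb I_{\{K\ge m\}}\big].$$
If $K\le m-1$, the right side vanishes, and the Cauchy–Schwarz inequality gives the first claim. If $\hat\gamma$ is unbiased, the left side is $|\overline{\mathbb E}[\gamma\Xi]|$, and Hölder's inequality gives the second. ∎

For the last lemma, relabel the coordinates so that $h^{(1)}$ is not constant, and write $H_s=h^{(1)}(X_s)$. For integers $R\ge2$ and $j\ge1$, set
$$M=R^6,\qquad\eta=R^{-8},\qquad N=Mj,\qquad\tau=t/N,\qquad t_k=k\tau.$$
For $1\le k\le N$, the $k$-th block is $(t_{k-1},t_k)$, and
$$\chi_k=\frac{\mathbb I_{(t_k-\eta\tau,\,t_k)}-\mathbb I_{(t_{k-1},\,t_{k-1}+\eta\tau)}}{\eta\tau},\qquad\zeta_k=\int\chi_k(s)H_s\,ds.$$

**Lemma A.3.** *Assume (D1) and (D3), and let $\epsilon\in(0,1)$. There are $R$ and $c_\epsilon>0$ with the following property. For all large $j$, some $\alpha\in\mathbb N_0^N$ has $|\alpha|=2j$, at least $(2-\epsilon)j$ non-zero entries, and*
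$$|\mathbb E[\varphi(X_t)\zeta^\alpha]|\ge(c_\epsilon/j)^j.$$

*Proof.* The constants $c,C,c_1,C_1$ below do not depend on $R$ or $j$. Write
$$\zeta_k=H_{t_k}-H_{t_{k-1}}+\delta_k,\qquad S_1=\sum_k\zeta_k,\qquad S_2=\sum_k\zeta_k^2.$$
Let $(\mathcal F_s)$ be the filtration of $X$. As $b$ and $\sigma$ are bounded, the oscillation of $X$ on an interval of length $r\le t$, divided by $\sqrt r$, is uniformly sub-Gaussian given the past. Apply this to the $k$-th block and to its two end windows. We obtain $\mathcal F_{t_k}$-measurable variables $V_k$ with
$$|\zeta_k|\le\sqrt\tau\,V_k,\qquad|\delta_k|\le\sqrt{\eta\tau}\,V_k,\qquad\mathbb E[e^{cV_k^2}\mid\mathcal F_{t_{k-1}}]\le C.\tag{11}$$
Since the increments of $H$ telescope,
$$|S_1|\le2\|h\|+\sum_k|\delta_k|.\tag{12}$$

*Step 1: a positive quantity.* Choose a ball $\mathcal B$ on which $|\nabla h^{(1)}|^2$ has positive integral. Apply (2) to the blocks contained in $[t/3,2t/3]$. By (D3), for large $N$,
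$$\mathbb E\Big[\varphi(X_t)\sum_k(H_{t_k}-H_{t_{k-1}})^2\Big]\ge\frac c\tau\int_{\mathcal B}\int_{|y|\le1}\big(h^{(1)}(x+\sqrt\tau y)-h^{(1)}(x)\big)^2dy\,dx.$$
By Rademacher's theorem and Fatou's lemma, the right side has a positive lower limit as $N\to\infty$.

Now $\zeta_k^2\ge\frac12(H_{t_k}-H_{t_{k-1}})^2-\delta_k^2$ and $\mathbb E\sum_k\delta_k^2\le C\eta$. Hence $\mathbb E[\varphi(X_t)S_2]\ge c$ for all large $R$. Jensen's inequality, under the probability proportional to $\varphi(X_t)\,d\mathbb P$, gives $c_1>0$ with
$$\frac{\mathbb E[\varphi(X_t)S_2^j]}{2^jj!}\ge(c_1/j)^j.\tag{13}$$

*Step 2: an expansion.* The entire function $\vartheta(x)=e^{x-x^2/2}-1-x$ vanishes to third order at 0. It satisfies $|\vartheta(x)|\le C|x|^3e^{|x|^2}$ on $\mathbb C$. Define
$$F(z,u)=e^{-uzS_1}\prod_{k=1}^N\big(1+z\zeta_k+\vartheta(uz\zeta_k)\big),$$
and let $Q_i$ be the coefficient of $z^{2j}u^i$, for $0\le i\le2j$. Each $Q_i$ is a homogeneous polynomial of degree $2j$ in $\zeta$. Since $F(z,1)=e^{-z^2S_2/2}$,
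$$\sum_{i=0}^{2j}Q_i=\frac{(-S_2/2)^j}{j!}.\tag{14}$$
A power of $z$ that is not accompanied by $u$ must come from a term $z\zeta_k$, and these terms have distinct indices. So every monomial of $Q_i$ contains at least $2j-i$ distinct variables.

*Step 3: terms with large $i$ are small.* Let $|z|=\sqrt j$, $|u|=R$ and $x_k=z\zeta_k$. By (11) and the choice of $M$ and $\eta$,
$$|x_k|\le\sqrt t\,R^{-3}V_k,\qquad|ux_k|\le\sqrt t\,R^{-2}V_k,\qquad R\sqrt j\,|\delta_k|\le\sqrt t\,R^{-6}V_k.\tag{15}$$
The inequality $|1+x|\le e^{{\rm Re}\,x+|x|^2/2}$ gives
$$|1+x_k+\vartheta(ux_k)|\le e^{{\rm Re}\,x_k}\big(e^{|x_k|^2/2}+C|ux_k|^3e^{|ux_k|^2+|x_k|}\big).$$
The factors $e^{{\rm Re}\,x_k}$ multiply to $e^{{\rm Re}(zS_1)}$. Using (12), we obtain $|F(z,u)|\le e^{4\|h\|R\sqrt j}\prod_k\Phi_k$, where
$$\Phi_k=e^{2R\sqrt j|\delta_k|}\big(e^{|x_k|^2/2}+C|ux_k|^3e^{|ux_k|^2+|x_k|}\big).$$

By (15), each of $R\sqrt j|\delta_k|$, $|x_k|^2$ and $|ux_k|^3$ is at most $C/M$ times a power of $V_k$. The coefficients of $V_k$ and $V_k^2$ in the resulting exponents tend to zero as $R\to\infty$. Since $e^y\le1+ye^y$ for $y\ge0$, for all large $R$ we have
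$$\Phi_k\le1+CM^{-1}e^{cV_k^2},$$
with $c$ as in (11). Conditioning successively on $\mathcal F_{t_{N-1}},\dots,\mathcal F_{t_0}$ gives, for $j\ge R^2$,
$$\mathbb E|F(z,u)|\le e^{4\|h\|R\sqrt j}(1+C/M)^{Mj}\le e^{C_1j}.$$
Cauchy's formula in $z$ and $u$ now yields
$$\mathbb E|Q_i|\le e^{C_1j}j^{-j}R^{-i}.\tag{16}$$

*Step 4: extracting a monomial.* Fix $R$ large enough for Steps 1 and 3, and such that $e^{C_1}R^{-\epsilon}\le c_1/2$. By (16),
$$\sum_{i>\epsilon j}\mathbb E|\varphi(X_t)Q_i|\le2\|\varphi\|\Big(\frac{c_1}{2j}\Big)^j.$$
Together with (13) and (14), this shows that for large $j$
$$\Big|\mathbb E\Big[\varphi(X_t)\sum_{i\le\epsilon j}Q_i\Big]\Big|\ge\tfrac12(c_1/j)^j.$$
The absolute values of the Taylor coefficients of $e^{x-x^2/2}$ sum to at most $e^{3/2}$. So the absolute values of all coefficients of all the $Q_i$ sum to at most $e^Ne^{3N/2}=e^{5Mj/2}$. Some monomial $\zeta^\alpha$ of $\sum_{i\le\epsilon j}Q_i$ must therefore satisfy
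$$|\mathbb E[\varphi(X_t)\zeta^\alpha]|\ge\tfrac12e^{-5Mj/2}(c_1/j)^j.$$
By Step 2, it has degree $2j$ and at least $(2-\epsilon)j$ distinct variables. ∎
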